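# Minimax testing of a mean vector of increasing dimension under a bound on the dispersion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether a mean vector is zero when nothing is known about the distribution except an upper bound $V$ on its dispersion matrix. For every set of alternatives in the unit Mahalanobis ball of $V$, and in every dimension, we determine the minimax sample size up to universal constant factors. It has the same order as for normal data and is given by the classical second moment lower bound, optimized over priors. For unrestricted sets in dimension $r$ the same holds up to an additive term, of order $\sqrt r$ at a fixed error level. The optimal tests are tensor products of quadratic forms in block sums. We deduce the minimax sample size for goodness of fit against any class of uniformly bounded densities, and for testing equality of bounded marginal densities under arbitrary dependence. For observations in the unit ball of any norm, with unknown dispersion matrix, we find the minimax separation once the sample size exceeds a multiple of $r\log(2r)$.

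*Key words:* Minimax testing; second moment method; quadratic forms; heavy tails; many moment constraints; goodness of fit; equal marginals; cotype.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent copies of an $r$-dimensional random vector with mean $\mu$ and dispersion matrix $\Sigma$. We want to test $\mu=0$ against $\mu\in S$, where $S$ is a non-empty subset of $\mathbb R^r$. Our only assumption on the distribution is

$$\text{(C1)}\qquad \Sigma\le V$$

for a known positive definite matrix $V$. Here $A\le B$ means that $B-A$ is non-negative definite. We write $\langle x,y\rangle=x^\top V^{-1}y$ and $|x|^2=x^\top x$. The letters $c$ and $C$ denote positive universal constants whose values may change.

The risk of a test is the sum of its maximal error probabilities of the first and second kind. Let $R_n=R_n(S,V)$ be the infimum of the risks in the model (C1). Let $R_n^*$ be this infimum in the submodel of the normal laws $N(\mu,V)$. For $0<\alpha\le1/4$, let $N_\alpha$ and $N_\alpha^*$ be the smallest sample sizes with $R_n\le\alpha$ and $R_n^*\le\alpha$, respectively.

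By a prior we mean a probability measure with finite support. Define the *energy* of $S$ by

$$\mathscr E(t)=\inf_\pi\iint e^{t\langle\mu,\nu\rangle}\,d\pi(\mu)\,d\pi(\nu),\qquad t\ge0,\tag{1.1}$$

where $\pi$ ranges over the priors on $S$, and set

$$t_\alpha=t_\alpha(S,V)=\inf\{t:\mathscr E(t)\ge1/\alpha\}.$$

For $t=n$ the double integral is the second moment of the mixture likelihood ratio in the normal model. Bounding it is the standard way to prove lower bounds in testing; see Ingster and Suslina (2003). Matching tests are usually constructed one problem at a time.

For non-normal data, most of the theory concerns the euclidean norm. Portnoy (1988), Bai and Saranadasa (1996) and Peng and Schick (2018) give conditions under which a quadratic form in the sample mean behaves as it does for normal data. The last paper needs only a Lindeberg or a fourth moment condition, besides conditions on the dispersion matrix, and it covers local alternatives. Quadratic forms, however, are suited to only some sets $S$.

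This leaves two questions. Can every set of local alternatives that is detectable with normal data be detected under a moment condition alone? If so, what determines the required sample size? We answer both, up to universal constants, under the condition

$$\text{(C2)}\qquad \langle\mu,\mu\rangle\le1,\quad\mu\in S.$$

**Theorem 1.** *In the model (C1), suppose that (C2) holds. Then, for all $n$ and $r$,*

$$\frac1{2\,\mathscr E(n)}\le R_n^*\le R_n\le\frac3{\sqrt{\mathscr E(n/150)}}.$$

**Corollary 1.** *Under the same conditions, for $0<\alpha\le1/4$,*

$$t_\alpha/2\le N_\alpha^*\le N_\alpha\le601\,t_\alpha .$$

The lower bounds are classical, and the upper bounds are our contribution. They show that under (C2) the normal law is least favorable up to a constant factor, whatever the shape of $S$. They also show that the second moment method, with the best prior, always gives the right order. To our knowledge the latter is new even for normal data.

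The next theorem does not use (C2). It thus applies to $S=\{\mu:\|\mu\|\ge\epsilon\}$ for an arbitrary norm.

**Theorem 2.** *In the model (C1), for every $S$ and $0<\alpha\le1/4$,*

$$t_\alpha/2\le N_\alpha^*\le N_\alpha\le C\Big(t_\alpha+\sqrt{r\log(1/\alpha)}+\log(1/\alpha)\Big).$$

For fixed $\alpha$, the additional terms are harmless as long as the dimension is at most of the order of the squared sample size.

Section 2 defines the test and works out an example. Section 3 relates the results to earlier work and identifies norms for which quadratic forms suffice. Sections 4 and 5 treat goodness of fit and equal marginals. In Section 6 the matrix $V$ is no longer known. Section 7 contains three lemmas, and Section 8 proves the main results.

## 2. The test and a first example

Write $\mu^{\otimes k}$ for the $k$-fold Kronecker product. For a prior $\pi$ put $M_k=\int\mu^{\otimes k}d\pi$ and

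$$m_k(\pi)=\iint\langle\mu,\nu\rangle^k\,d\pi\,d\pi=M_k^\top(V^{-1})^{\otimes k}M_k\ge0.\tag{2.1}$$

The integral in (1.1) equals $\sum_{k\ge0}t^km_k(\pi)/k!$. Hence $\mathscr E$ is non-decreasing and at least one. Jensen's inequality gives

$$\mathscr E(at)\ge\mathscr E(t)^a\quad\text{and}\quad t_{\alpha^a}\le a\,t_\alpha,\qquad a\ge1.\tag{2.2}$$

From (2.1) we also obtain

$$t_\alpha(\epsilon S,V)=\epsilon^{-2}t_\alpha(S,V),\qquad t_\alpha(S,W)\le a\,t_\alpha(S,V)\ \text{ if }W\le aV.\tag{2.3}$$

Rejecting when one of two tests rejects shows that

$$R_n(S\cup S',V)\le R_n(S,V)+R_n(S',V).\tag{2.4}$$

To define the test we replace $X_j$ by $V^{-1/2}X_j$ and so take $V=I$. Set $t=n/150$ and

$$\chi_n=\inf_\pi\sum_{k=1}^n\frac{t^k}{k!}\,m_k(\pi).$$

Let $F=(F_1,\dots,F_n)$ be the point nearest to the origin in the closed convex hull of the vectors

$$\Phi_n(\mu)=\big((t^k/k!)^{1/2}\mu^{\otimes k}\big)_{k=1,\dots,n},\qquad\mu\in S.$$

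By (2.1) we have $|F|^2=\chi_n$.

For each $k\le n$ form $k$ consecutive blocks of $b_k=\lfloor n/k\rfloor$ observations. Let $Y_{k,l}$ be the sum over the $l$-th block divided by $\sqrt{b_k}$. If $\chi_n>0$, our statistic is

$$T=\frac1{\chi_n}\sum_{k=1}^n2^{-k}\,F_k^\top\Big[\bigotimes_{l=1}^k\big(I+Y_{k,l}Y_{k,l}^\top\big)\Big]F_k.\tag{2.5}$$

**Proposition 1.** *In the model (C1), let $S$ be any set with $\chi_n>0$. Then $E[T]\le1$ if $\mu=0$, and $E[1/T]\le1/\chi_n$ if $\mu\in S$. Consequently $R_n\le2/\sqrt{\chi_n}$.*

In particular, the test $\mathbf 1[T\ge1/\alpha]$ has level $\alpha$ at every sample size. The identity matrices in (2.5) are essential to the proof. They keep each factor from being small and so give control of $1/T$ from second moments alone.

As an example, take $V=I$, $2\le p<\infty$, $0<\epsilon\le1$ and $S=\{\mu:\|\mu\|_p\ge\epsilon\}$. We claim that, in every dimension,

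$$\frac{r^{1/p}}{8\epsilon^2}\le N_{1/4}\le C_p\,\frac{r^{1/p}}{\epsilon^2},\tag{2.6}$$

where $C_p$ depends on $p$ only.

Let $k$ be the even integer with $k\le p<k+2$. By Hölder's inequality, each $\mu\in S$ satisfies $r^{-1/(2u)}\|\mu\|_u\ge r^{-1/(2p)}\epsilon$ for $u=k$ or for $u=k+2$. This splits $S$ into two sets. For a prior on the set with index $u$, the Cauchy–Schwarz inequality applied to $M_u$ and $\sum_ie_i^{\otimes u}$, with $e_i$ the unit vectors, gives

$$m_u(\pi)\ge\frac1r\Big(\int\|\mu\|_u^u\,d\pi\Big)^2\ge(\epsilon^2r^{-1/p})^u.$$

Proposition 1 and (2.4) now yield the upper bound.

For the lower bound, take $s=\lfloor\sqrt r\rfloor$ disjoint groups of $s$ coordinates. In each group give one randomly chosen coordinate the value $\epsilon s^{-1/p}$, and set all other coordinates to zero. At $t=s^{2/p}/(2\epsilon^2)$ the integral in (1.1) is $(1+(e^{1/2}-1)/s)^s<4$. The lower bound in Theorem 2 completes the proof of (2.6).

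## 3. Discussion of the results

**Remark 1.** Detection of structured sets of normal means is studied by Ingster and Suslina (2003), Arias-Castro, Candès, Helgason and Zeitouni (2008), and Addario-Berry, Broutin, Devroye and Lugosi (2010). They use the second moment bound and match it for particular families of sets.

Tests based on $p$-norms are treated by Pinelis (2010), He, Xu, Wu and Pan (2021), and Kock and Preinerstorfer (2024). Blanchard and Fermanian (2021) give finite sample results for the euclidean norm with normal or bounded data. Bun, Desai and Ferreira Pinto (2026) study testing in integral probability metrics.

The closest results in spirit are those of Lugosi and Mendelson (2019a, b), who obtain Gaussian-type accuracy for *estimating* a mean under second moments. Estimation does not give the testing rate. In the euclidean norm it needs $r/\epsilon^2$ observations, while (2.6) needs $\sqrt r/\epsilon^2$.

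**Remark 2.** Several ingredients of the test have a history. Apart from its constant term and the infimum, $\chi_n$ is the squared norm of the low-degree likelihood ratio; see Kunisky, Wein and Bandeira (2019). Minimizing an energy in order to reverse a second moment bound is an idea from potential theory; see Benjamini, Pemantle and Peres (1995) for hitting probabilities. Shamov (2016) derives regularity of the kernel $\langle\mu,\nu\rangle$ from absolute continuity of a randomly shifted Gaussian measure. For a sphere $S$, the term $k=2$ of (2.5) involves the product $Y_{2,1}^\top Y_{2,2}$ studied by Kim and Ramdas (2024). The new step is the statistic (2.5) together with the inverse moment bound of Lemma 2.

**Remark 3.** Independence is not needed for the upper bounds in Proposition 1 and Theorems 1 and 2. Their proofs apply whenever the $X_j-\mu$ are martingale differences whose conditional dispersion matrices are bounded by $V$.

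**Remark 4.** Corollary 1 fails without some restriction such as (C2). Take $V=I$ and $S=\{ae_1,\dots,ae_r\}$ with $a=4\sqrt{\log r}$. Thresholding the largest coordinate at $a/2$ shows that $N_{1/4}^*=1$ for large $r$.

Now let the coordinates under the null hypothesis be independent, equal to $a$ with probability $1/(1+a^2)$ and to $-1/a$ otherwise. Under the $i$-th alternative replace the $i$-th coordinate by the constant $a$. These laws satisfy (C1). The likelihood ratio of the uniform mixture has second moment $1+((1+a^2)^n-1)/r$. By Lemma 1, $N_{1/4}\ge\log r/\log(1+a^2)$, which tends to infinity. We do not know whether $\sqrt r$ is the best additive term in Theorem 2.

**Remark 5.** Our results give orders of magnitude, not limit laws or exact constants. The test need not be fast to compute. For finite $S$, finding $F$ is a convex quadratic program with one variable for each point of $S$.

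We now show that quadratic forms suffice for a large class of norms. For a norm $\|\cdot\|$ put $S_\epsilon=\{\mu:\|\mu\|\ge\epsilon\}$ and

$$q(V)=\inf\Big\{\sqrt{\operatorname{trace}((BV)^2)}:\ B=B^\top,\ x^\top Bx\ge\|x\|^2\text{ for all }x\Big\}.$$

The cotype 2 constant of the norm is the smallest $\kappa$ such that $\sum\|x_i\|^2\le\kappa^2E\|\sum\sigma_ix_i\|^2$ for all finite families $(x_i)$, where the $\sigma_i$ are independent random signs. It is bounded for the $p$-norms with $1\le p\le2$; see Ledoux and Talagrand (1991).

**Corollary 2.** *Every norm satisfies $c\,q(V)/\kappa^2\le t_{1/4}(S_1,V)\le3q(V)$. In the model (C1), a test based on $\sum_{i\ne j}X_i^\top BX_j$ has risk at most $1/4$ against $S_\epsilon$ if $n\ge2+Cq(V)/\epsilon^2$. This sample size is optimal up to a factor $C\kappa^2$.*

*Proof.* Take $V=I$. Let $\Lambda=\sum p_i\mu_i\mu_i^\top$, with $\|\mu_i\|=1$, minimize $\operatorname{trace}(\Lambda^2)$ over the convex hull of $\{\mu\mu^\top:\|\mu\|=1\}$. By the projection inequality, $B=\Lambda/\operatorname{trace}(\Lambda^2)$ is admissible in the definition of $q=q(I)$.

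For every admissible $B'$ and every prior on $S_1$ we have

$$1\le\Big(\int\mu^\top B'\mu\,d\pi\Big)^2\le\operatorname{trace}(B'^2)\,m_2(\pi).$$

Thus $m_2(\pi)\ge q^{-2}$ and $\operatorname{trace}(B^2)=1/\operatorname{trace}(\Lambda^2)=q^2$. It follows that $\mathscr E(3q)\ge1+9/2$, which gives the upper bound on $t_{1/4}$.

The quadratic statistic has mean $n(n-1)\mu^\top B\mu$ and variance at most $2n^2q^2+4n^3q\,\mu^\top B\mu$. Chebyshev's inequality, with the critical value $n(n-1)\epsilon^2/2$, gives the claim about its risk.

For the lower bound set $G=\sum\sigma_i\sqrt{p_i}\,\mu_i$, so that $E\|G\|^2\ge\kappa^{-2}$. Kahane's inequality $E\|G\|^4\le C(E\|G\|^2)^2$ and the Paley–Zygmund inequality give $P(2\kappa G\in S_1)\ge c_0$ for a universal $c_0>0$.

Let $G'$ be an independent copy of $G$ and let $Z$ be an independent standard normal vector. Use $Ee^{u^\top G}\le e^{u^\top\Lambda u/2}$ twice. For $s=q/2$ this gives

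$$Ee^{sG^\top G'}\le Ee^{sG^\top\Lambda^{1/2}Z}\le Ee^{s^2Z^\top\Lambda^2Z/2}=\det(I-s^2\Lambda^2)^{-1/2}\le2.$$

The law of $2\kappa G$ conditioned on $S_1$ therefore shows that $\mathscr E(q/(8\kappa^2))\le2/c_0^2$. By (2.2), $t_{1/4}\ge cq/\kappa^2$. Optimality follows from (2.3) and Theorem 2. □

Some condition on the norm is needed. For the $p$-norm with $2<p<\infty$ we have $q(I)=\sqrt r$, which is of larger order than the factor $r^{1/p}$ in (2.6).

## 4. Goodness of fit against bounded alternatives

Let $Q$ be a probability measure on an arbitrary measurable space. Let $\mathscr F$ be a non-empty set of probability densities with respect to $Q$. From $n$ independent observations with a common law we test whether this law is $Q$ or has a density in $\mathscr F$.

Define $R_n$ and $N_\alpha$ for this problem as before. Define $\mathscr E$ and $t_\alpha$ with $S=\{f-1:f\in\mathscr F\}$ and the inner product of $L_2(Q)$.

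**Theorem 3.** *Suppose that $f\le B$ for all $f\in\mathscr F$. Then*

$$\frac1{2\,\mathscr E(n)}\le R_n\le\frac3{\sqrt{\mathscr E(n/(150B))}},$$

*and $t_\alpha/2\le N_\alpha\le601B\,t_\alpha$ for $0<\alpha\le1/4$.*

*Proof.* For a prior on $S$, the mixture likelihood ratio has second moment $\iint(1+\langle h,h'\rangle)^n\,d\pi\,d\pi$. Since $0\le1+\langle h,h'\rangle\le e^{\langle h,h'\rangle}$, Lemma 1 gives the lower bound.

Let $\Pi$ be the projection onto the span of finitely many elements of $S$. Let $w$ be a vector of functions forming an orthonormal basis of this span. Under $Q$ the vector $w(X_1)$ has mean zero. Under $f=1+h$ its mean is the coordinate vector of $\Pi h$.

In both cases its dispersion matrix is at most $BI$. Moreover $\int h^2dQ\le B$. Thus (C1) and (C2) hold with $V=BI$, and Theorem 1 gives the upper bound with the energy of $\Pi S$. Lemma 3 lets us replace this by the energy of $S$. The bounds on $N_\alpha$ follow as in the proof of Corollary 1. □

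**Remark 6.** No smoothness, convexity or compactness of $\mathscr F$ is required. The same proof gives the same bounds in the Gaussian white noise model with signal set $S$. Hence the two models have the same minimax sample size for testing, up to a factor $CB$. Equivalence in Le Cam's sense, by contrast, requires smoothness; see Nussbaum (1996) and Brown and Zhang (1998).

**Remark 7.** The order of the factor $B$ cannot be improved. Let $B\ge2$ and $0<\eta<1$. Let $f$ equal $B$ on a set of measure $\eta/B$ and be constant elsewhere. Its total variation distance from $Q$ is at most $\eta$, so $N_{1/4}\ge3/(4\eta)$ for $\mathscr F=\{f\}$. On the other hand $\int(f-1)^2dQ\ge\eta B/4$, so $t_{1/4}\le4\log4/(\eta B)$.

## 5. Equality of marginal distributions

Suppose we observe $n$ independent copies of a pair $(X,Y)$. Its marginal densities $f$ and $g$ with respect to a known probability measure $Q$ are unknown, but are bounded by a given $B\ge2$. The dependence between $X$ and $Y$ is unrestricted.

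Let $S$ be any non-empty set of functions $h$ with $\int h\,dQ=0$ and $|h|\le2$. We test $f=g$ against $f-g\in S$, and compute the energy in $L_2(Q)$.

**Corollary 3.** *In this model,*

$$\frac1{2\,\mathscr E(n/2)}\le R_n\le\frac3{\sqrt{\mathscr E(n/(600B))}}.$$

*Proof.* Take $w$ as in the proof of Theorem 3. The mean of $w(X)-w(Y)$ is the coordinate vector of $\Pi(f-g)$, and its dispersion matrix is at most $4BI$. Condition (C2) holds for $V=4BI$. Theorem 1 and Lemma 3 give the upper bound.

For the lower bound, compare $Q\otimes Q$ with the densities $(1+h(x)/2)(1-h(y)/2)$. The second moment in Lemma 1 is $\iint(1+\langle h,h'\rangle/4)^{2n}d\pi\,d\pi$. It is at most the integral in (1.1) with $t=n/2$. □

The test of Peng and Schick (2018, Section 6) needs no bound on the marginal densities, but it restricts the dependence through their condition (6.1). Corollary 3 makes the opposite trade and has the optimal order of sample size for each $S$.

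## 6. Unknown dispersion matrix

The bound $V$ matters only up to a constant factor, so a crude estimator is enough. We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. If $A_1,\dots,A_m$ are independent $r\times r$ matrices with $0\le A_i\le\rho I$ and $\sum E[A_i]=I$, then

$$P\Big(\tfrac12I\le\sum A_i\le\tfrac32I\Big)\ge1-2re^{-1/(10\rho)}.\tag{6.1}$$

Fix $\gamma>0$, and let $\hat V$ be computed from a preliminary sample. The *plug-in test* uses $m$ further observations and is defined as follows.

- If $\hat V$ is singular, accept.
- Otherwise let $\tilde V$ be the first matrix with $\hat V\le\tilde V\le\frac43\hat V$ in a fixed enumeration of the rational symmetric matrices. This ensures measurability.
- If $R_m(S,\tilde V)<\gamma$, apply a test with risk below $\gamma$ in the model with bound $\tilde V$. If not, accept.

On the event $\Sigma\le\hat V$ the conditional error of the first kind is at most $\gamma$. If also $\hat V\le3W$ for some $W$ with $R_m(S,4W)<\gamma$, and $\hat V$ is invertible, then the conditional error of the second kind is at most $\gamma$ as well. This is because $R_m(S,V)$ increases with $V$.

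**Theorem 4.** *For every $S$, $n$ and $0<\alpha\le1/4$ there is a test based on $3n$ observations, not depending on $\Sigma$, with the following property. Suppose that $\Sigma$ is invertible and*

$$|\Sigma^{-1/2}(X_1-\mu)|^2\le\frac{cn}{\log(r/\alpha)}\quad\text{almost surely}.\tag{6.2}$$

*Then the test rejects with probability at most $\alpha$ if $\mu=0$. It rejects with probability at least $1-\alpha$ if $\mu\in S$ and $t_\alpha(S,\Sigma)\le cn$.*

*Proof.* Put $D_i=X_{2i}-X_{2i-1}$ and $\hat V=n^{-1}\sum_{i\le n}D_iD_i^\top$, so that $E[\hat V]=2\Sigma$. Apply (6.1) with $\rho=2c/\log(r/\alpha)$. If $c\le1/40$, then $\Sigma\le\hat V\le3\Sigma$ with probability at least $1-\alpha/2$.

Use the plug-in test with $m=n$ and $\gamma=\alpha/2$. Taking expectations in (6.2) gives $r\log(1/\alpha)\le cn$. By (2.2) and (2.3) we have $t_{\alpha^2}(S,4\Sigma)\le8t_\alpha(S,\Sigma)$. If $t_\alpha(S,\Sigma)\le cn$ and $c$ is small, Theorem 2 therefore yields $R_n(S,4\Sigma)\le\alpha^2<\gamma$. □

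If the standardized vector has length $O(\sqrt r)$, then (6.2) asks only that $r\log(r/\alpha)$ be a small multiple of $n$.

Finally, let $\|\cdot\|$ be any norm on $\mathbb R^r$ and assume only that $\|X_1\|\le1$. Let $\epsilon_n$ be the infimum of those $\epsilon$ for which the minimax risk against $S_\epsilon$ in this model is at most $1/4$. Let $\mathscr V$ be the convex hull of $\{xx^\top:\|x\|\le1\}$, and put

$$\tau^2=\sup\{t_{1/4}(S_1,V):V\in\mathscr V\text{ invertible}\}.$$

**Theorem 5.** *For every norm and every $n\ge Cr\log(2r)$,*

$$\frac{\tau}{4\sqrt n}\le\epsilon_n\le\frac{C\tau}{\sqrt n}.$$

*Proof.* Let $V_0$ maximize the determinant on $\mathscr V$. Differentiating in the direction $xx^\top-V_0$, as in Kiefer and Wolfowitz (1960), gives $x^\top V_0^{-1}x\le r$ for $\|x\|\le1$.

For the upper bound put $m=\lfloor n/2\rfloor$ and

$$W=E[X_1X_1^\top]+V_0,\qquad\hat V=\frac2m\sum_{i\le m}(X_iX_i^\top+V_0).$$

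By (6.1) with $\rho=(r+1)/m$, we have $\Sigma\le W\le\hat V\le3W$ with probability at least $15/16$. Since $W/2\in\mathscr V$, (2.2) and (2.3) give $t_{1/64}(S_\epsilon,4W)\le24\tau^2/\epsilon^2$. By Theorem 2, $R_m(S_\epsilon,4W)\le1/64$ for $\epsilon=C\tau/\sqrt n$. The plug-in test with $\gamma=1/16$ then has both errors at most $1/8$.

For the lower bound fix an invertible $V_1\in\mathscr V$ and put $t_1=t_{1/4}(S_1,V_1)$. This number is positive and finite by Corollary 2. Set $V=(V_0+V_1)/2$ and $\epsilon^2=t_1/(16n)$. By (2.3), $t_{1/4}(S_\epsilon,V)\ge8n$. Hence some prior $\pi$ on $S_\epsilon$ satisfies

$$\iint e^{4n\langle\mu,\nu\rangle}\,d\pi\,d\pi<4.\tag{6.3}$$

By Carathéodory's theorem, $V$ is the dispersion matrix of a symmetric law $Q$ with at most $4r^2$ atoms in the unit ball. Each atom $x$ satisfies $\langle x,x\rangle\le2r$.

The kernel in (6.3) is non-negative definite. The Cauchy–Schwarz inequality thus gives $\int e^{4n\langle\mu,z\rangle}d\pi\le2e^{2n\langle z,z\rangle}$ for every $z$. Taking $z=-x/(2r)$ and using Markov's inequality, we get

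$$\pi(\langle\mu,x\rangle<-1)\le2e^{-n/r}.$$

So the set $A$ of those $\mu$ with $1+\langle\mu,x\rangle\ge0$ at all atoms has $\pi(A)\ge1-8r^2e^{-n/r}\ge0.9$.

For $\mu\in A$, the law with $Q$-density $1+\langle\mu,x\rangle$ lives on the unit ball and has mean $\mu$. Mix the $n$-fold products of these laws with respect to $\pi'=\pi(\cdot\mid A)$. By (6.3) and Jensen's inequality, the likelihood ratio has second moment

$$\iint(1+\langle\mu,\nu\rangle)^n\,d\pi'\,d\pi'\le4^{1/4}/0.81<2.$$

By Lemma 1 the minimax risk against $S_\epsilon$ exceeds $1/4$. Thus $\epsilon_n\ge\sqrt{t_1/n}/4$, and we take the supremum over $V_1$. □

## 7. Auxiliary lemmas

The first lemma is the classical second moment bound.

**Lemma 1.** *Let $L$ be the density of a mixture of alternative laws of the sample with respect to a null law $P_0$. Then every test has risk at least $1/(2E_0[L^2])$.*

*Proof.* The risk is at least $E_0[\min(1,L)]$. The Cauchy–Schwarz inequality gives

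$$(E_0\sqrt L)^2\le E_0[\min(1,L)]\,E_0[\max(1,L)]\le2E_0[\min(1,L)].$$

Hölder's inequality gives $1=(E_0L)^3\le(E_0\sqrt L)^2E_0[L^2]$. □

The second lemma is the key to the upper bounds.

**Lemma 2.** *For a non-zero vector $u$ of dimension $r^k$ put*

$$G(y_1,\dots,y_k)=u^\top\Big[\bigotimes_{l=1}^k(I+y_ly_l^\top)\Big]u.$$

*Let $Z_1,\dots,Z_k$ be random vectors with $E[Z_lZ_l^\top\mid Z_1,\dots,Z_{l-1}]\le I$ for each $l$. Then*

$$E[G(Z_1,\dots,Z_k)]\le2^k|u|^2.\tag{7.1}$$

*For every $y\in\mathbb R^r$ with $u^\top y^{\otimes k}\ne0$,*

$$E\Big[\frac1{G(y+Z_1,\dots,y+Z_k)}\Big]\le\frac{3^k}{(u^\top y^{\otimes k})^2}.\tag{7.2}$$

*Proof.* Fix $y\in\mathbb R^r$, write $Y_l=y+Z_l$, and put

$$G_l=G(Y_1,\dots,Y_l,y,\dots,y),\qquad l=0,\dots,k.$$

Replace the $l$-th Kronecker factor in $G_l$ by a symmetric matrix $A$. The result is linear in $A$ and non-negative for $A\ge0$. It therefore equals $\operatorname{trace}(MA)$ for a matrix $M\ge0$ that is a function of $Z_1,\dots,Z_{l-1}$. All other factors are at least $I$, so $\operatorname{trace}(M)\ge|u|^2>0$. We have

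$$G_{l-1}=\operatorname{trace}(M)+y^\top My,\qquad G_l=\operatorname{trace}(M)+Y_l^\top MY_l.$$

Let $E_{l-1}$ be the conditional expectation given $Z_1,\dots,Z_{l-1}$. By assumption, $E_{l-1}[Z_l^\top MZ_l]\le\operatorname{trace}(M)$. For $y=0$ this gives $E_{l-1}[G_l]\le2G_{l-1}$, and in that case $G_0=|u|^2$. This proves (7.1).

For general $y$ define $a,z\ge0$ by

$$a^2=\frac{Y_l^\top MY_l}{\operatorname{trace}(M)},\qquad z^2=\frac{Z_l^\top MZ_l}{\operatorname{trace}(M)}.$$

The triangle inequality and the bound $(a+z)^2\le(1+a^2)(1+z^2)$ yield

$$\frac{G_{l-1}}{G_l}\le\frac{1+(a+z)^2}{1+a^2}\le2+z^2.$$

Hence $E_{l-1}[1/G_l]\le3/G_{l-1}$, and so $E[1/G_k]\le3^k/G_0$. Finally, $(I+yy^\top)^{\otimes k}\ge(yy^\top)^{\otimes k}$ gives $G_0\ge(u^\top y^{\otimes k})^2$. □

The last lemma reduces problems in a Hilbert space to finitely many constraints.

**Lemma 3.** *Let $S$ be a bounded subset of a real Hilbert space and let $t>0$. The energy of $S$ at $t$ is at most the supremum of the energies of $\Pi S$, where $\Pi$ ranges over the orthogonal projections onto spans of finitely many elements of $S$.*

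*Proof.* Put $\Phi(\mu)=((t^k/k!)^{1/2}\mu^{\otimes k})_{k\ge0}$. This is an element of the orthogonal sum of the tensor powers of the space, and $\langle\Phi(\mu),\Phi(\nu)\rangle=e^{t\langle\mu,\nu\rangle}$.

Let $\Psi$ be the point of smallest norm in the closed convex hull of $\Phi(S)$. Then $\|\Psi\|^2=\mathscr E(t)$, and $\langle\Psi,\Phi(\mu)\rangle\ge\mathscr E(t)$ for all $\mu\in S$. Choose priors $\pi_i$ such that $\Psi_i=\int\Phi\,d\pi_i$ converges to $\Psi$. Since $\Phi(S)$ is bounded, the numbers $a_i=\inf_{\mu\in S}\langle\Psi_i,\Phi(\mu)\rangle$ satisfy $\liminf a_i\ge\mathscr E(t)$.

Let $\Pi_i$ project onto the span of the support of $\pi_i$. Then $\langle\Psi_i,\Phi(\Pi_i\mu)\rangle=\langle\Psi_i,\Phi(\mu)\rangle\ge a_i$ for $\mu\in S$. By the Cauchy–Schwarz inequality, the energy of $\Pi_iS$ is at least $a_i^2/\|\Psi_i\|^2$ for large $i$. Now let $i\to\infty$. □

## 8. Proofs of the main results

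We take $V=I$ throughout.

**Proof of Proposition 1.** Write $Y_{k,l}=\sqrt{b_k}\,\mu+Z_{k,l}$. For each $k$ the vectors $Z_{k,1},\dots,Z_{k,k}$ satisfy the assumption of Lemma 2. If $\mu=0$, then (7.1) gives

$$E[T]\le\chi_n^{-1}\sum_{k=1}^n|F_k|^2=1.$$

Now let $\mu\in S$. Since $F$ is the projection of the origin onto a closed convex set containing $\Phi_n(\mu)$,

$$\sum_{k=1}^n(t^k/k!)^{1/2}F_k^\top\mu^{\otimes k}\ge|F|^2=\chi_n.$$

So for some $k\le n$ the $k$-th summand is at least $2^{-k}\chi_n$. For this $k$ put $y=\sqrt{b_k}\,\mu$. Using $b_k\ge n/(2k)$ and $k!\ge(k/e)^k$, we find

$$(F_k^\top y^{\otimes k})^2\ge\frac{b_k^k\,k!}{(4t)^k}\,\chi_n^2\ge\Big(\frac n{8et}\Big)^k\chi_n^2.$$

All summands in (2.5) are non-negative. Keeping only the $k$-th and applying (7.2) gives

$$E[1/T]\le\chi_n\,2^k\,3^k\Big(\frac{8et}n\Big)^k\chi_n^{-2}=\Big(\frac{48e}{150}\Big)^k\frac1{\chi_n}\le\frac1{\chi_n}.$$

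By Markov's inequality, both error probabilities of the test $\mathbf 1[T\ge\sqrt{\chi_n}]$ are at most $1/\sqrt{\chi_n}$. □

**Proof of Theorem 1.** In the normal model, the mixture likelihood ratio for a prior $\pi$ has second moment $\iint e^{n\mu^\top\nu}d\pi\,d\pi$. Lemma 1 gives the first inequality, and this step does not use (C2). The second inequality holds because the normal laws form a submodel.

For the third, put $t=n/150$. Under (C2) we have $m_k(\pi)\le1$, so

$$\sum_{k>n}\frac{t^k}{k!}\,m_k(\pi)\le\sum_{k>n}\Big(\frac{et}k\Big)^k\le\sum_{k\ge1}\Big(\frac e{150}\Big)^k<1.$$

Thus $\chi_n\ge\mathscr E(t)-2$. If $\mathscr E(t)\le9$, the claim follows from $R_n\le1$. Otherwise $\chi_n\ge\frac79\mathscr E(t)$, and Proposition 1 gives $R_n\le3/\sqrt{\mathscr E(t)}$. □

**Proof of Corollary 1.** If $R_n^*\le\alpha\le1/4$, then $\mathscr E(n)\ge1/(2\alpha)\ge\alpha^{-1/2}$. By (2.2), $\mathscr E(2n)\ge1/\alpha$, and so $t_\alpha\le2n$. This argument is valid for every $S$.

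If $n>600t_\alpha$, then (2.2) gives $\mathscr E(n/150)\ge\alpha^{-4}$. Theorem 1 then yields

$$R_n\le3\alpha^2\le3\alpha/4.\tag{8.1}$$

Hence $N_\alpha\le600t_\alpha+1$. Under (C2) we have $\mathscr E(t)\le e^t$, so $t_\alpha\ge\log4>1$. □

**Proof of Theorem 2.** The lower bounds have just been proved. For the upper bound, split $S$ into $S'=\{\mu\in S:|\mu|\le1\}$ and $S''=S\setminus S'$, and ignore a part that is empty. The energy of $S'$ is at least that of $S$. By (8.1), $R_n(S',I)\le3\alpha/4$ if $n>600\,t_\alpha(S,I)$.

Let $\pi$ be a prior on $S''$ and let $j$ be a positive integer. The matrix $A=\int\mu^{\otimes j}(\mu^{\otimes j})^\top d\pi$ has trace at least one. Its rank is at most $\binom{r+j-1}{j}$, the dimension of the space of symmetric tensors of order $j$. As in Welch (1974),

$$m_{2j}(\pi)=\operatorname{trace}(A^2)\ge\binom{r+j-1}{j}^{-1}\ge\frac{j!}{(r+j)^j}.$$

Take $j=\lceil\log(64/\alpha^2)\rceil$, which is at most $6\log(1/\alpha)$. Suppose that $t=n/150$ satisfies $t^2\ge2ej(r+j)$. Then $2j\le n$, and for the set $S''$ we obtain

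$$\chi_n\ge\frac{t^{2j}\,j!}{(2j)!\,(r+j)^j}\ge\Big(\frac{t^2}{2j(r+j)}\Big)^j\ge e^j\ge\frac{64}{\alpha^2}.$$

Proposition 1 gives $R_n(S'',I)\le\alpha/4$, and (2.4) gives $R_n(S,I)\le\alpha$. Both requirements on $n$ hold once $n\ge C(t_\alpha+\sqrt{r\log(1/\alpha)}+\log(1/\alpha))$. □
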